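\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf Distributed Optimization of Time-Varying Cost Functions
with Finite-Time Swarm Tracking at the Sharp Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a swarm of speed-limited agents is required to place its center on the minimizer of a sum of private time-varying cost functions, without losing a link and without collisions. The agents sense the relative positions of their neighbors. They do not communicate and are not told where the center is. The local costs have Lipschitz gradients and may be nonconvex, provided that their sum is strongly convex. For single-integrator dynamics, a gradient-only algorithm is proposed under which the center coincides with the optimal trajectory after a finite time whenever the speed limit exceeds the drift speed of the team cost. This threshold is independent of the number of agents and of the graph, and no algorithm, even a centralized one, achieves a lower threshold on the whole class. For quadratic costs with constant Hessians, the agents need only be faster than the minimizer. The settling time can be made arbitrarily close to the worst-case optimum, and safety holds at every speed limit. Finite-time tracking at the same threshold is then obtained for double-integrator dynamics with bounded acceleration. Finally, examples show why the algorithms use memory and gradients evaluated away from the agents' positions.
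\end{abstract}

\section{Introduction}
In swarm tracking, a group of agents follows a trajectory while staying connected and collision-free. The trajectory is usually supplied by a leader, and safety is enforced by potential functions \cite{saber,caoren,ji}. In \cite{rrg}, Rahili, Ren and Ghapani replace the leader by the minimizer of a sum of private time-varying costs, to be tracked by the center of the swarm using relative measurements only. Their theorems, which also appear in \cite{rr}, assert asymptotic tracking when every gradient has the form $\sigma x+g_i(t)$ with one common scalar $\sigma$. The algorithms use Hessians and time derivatives of gradients, and a gain must dominate certain signals of the closed loop.

More general costs have been treated when the agents are to meet at the optimum. In \cite{rr}, nonidentical Hessians are handled by communicating estimators. In \cite{sunren}, they are handled by a sliding-mode algorithm that inverts the local Hessians, and finite-time algorithms are given in \cite{shi}. In \cite{jiang}, only the sum of the costs is strongly convex, neighbors exchange Hessian estimates, and convergence is asymptotic. Formations specified in advance are considered in \cite{jiang,wu}. In \cite{tan}, a normalized gradient flow with communication tracks slowly varying problems with coupled constraints in finite time. For the special case of average tracking, finite-time convergence is obtained in \cite{chen}, and limited control authority is studied in \cite{kia} with a steady-state error for general signals.

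However, a physical swarm faces two further difficulties. First, its members must stay apart, so most of them are far from the center and cannot see it. For the costs in \cite{rrg} this is harmless, since $\sum_i\nabla f_i(x_i,t)$ depends on the positions only through their center. For other costs it creates a bias. Second, the agents have a speed limit. The usual proofs let the coupling terms overpower the local terms, and they break down when the input saturates.

In this paper, both difficulties are resolved without communication. We allow arbitrary costs with Lipschitz gradients and a strongly convex sum, and we prove exact tracking in finite time under a sharp condition on the speed limit. For example, if the average cost is $\mu$-strongly convex and its gradient is $\omega$-Lipschitz in time, every speed limit above $\omega/\mu$ suffices, and no other speed limit suffices for all such costs. The single-integrator algorithm needs no constant of the costs and only an upper bound on the number of agents. We know of no earlier distributed algorithm that attains this threshold, even with communication and without safety requirements.

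Several ingredients are known: proportional-integral coupling \cite{wangelia}, normalized gradient flows \cite{cortes}, integration of the sign of an error \cite{xian}, Lyapunov functions built from residuals \cite{feijer}, signaling by motion \cite{dieudonne}, and finite-time stabilization by time-varying delayed feedback \cite{karafyllis}. The new points are to normalize the entire proportional-integral signal, to place the barrier potential inside the integrator, and to construct a strict Lyapunov function for the resulting system. The same law also locates the center, through a slight contraction of the swarm.

Section \ref{sec:pre} contains the notation and defines the drift speed. Sections \ref{sec:single} and \ref{sec:double} treat single-integrator and double-integrator dynamics, respectively. Section \ref{sec:ex} gives examples and discusses the information that the algorithms use.

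\section{Notations and Preliminaries}\label{sec:pre}
The Euclidean norm is $\norm{\cdot}$. We put $\sgn(z)=z/\norm z$ for $z\ne0$, $\sgn(0)=0$, and $a_+=\max\{a,0\}$. There are $N\ge2$ agents with positions $x_i\in\R^m$ and center $\bar x=\frac1N\sum_ix_i$. Agents $i\neq j$ are adjacent in the graph $\mathcal G(t)$ if $\norm{x_i(t)-x_j(t)}<R$. The set $N_i$ consists of the neighbors of $i$ in $\mathcal G(0)$, and $\sum_{\mathcal E}$ runs once over each edge $\{i,j\}$ of $\mathcal G(0)$. We write $r_{ij}=x_i(0)-x_j(0)$.

Solutions are understood in the sense of Filippov. They exist locally when the right-hand side is measurable and locally bounded, and they can be continued as long as they stay in a compact subset of its domain \cite{filippov}. Relations involving time derivatives hold almost everywhere (a.e.). Recall that the derivative of a locally Lipschitz function vanishes a.e.\ on the zero set of that function.

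\begin{lemma}\label{lem:chain}
If $V$ is convex on an open convex set and $z(t)$ is a locally Lipschitz curve in that set, then for a.e.\ $t$ we have $\frac d{dt}V(z)=q^\top\dot z$ for every subgradient $q\in\partial V(z(t))$.
\end{lemma}
\begin{IEEEproof}
This standard fact holds because $t'\mapsto V(z(t'))-q^\top z(t')$ has a minimum at $t$.
\end{IEEEproof}

Agent $i$ has a private cost $f_i(x,t)$, differentiable in $x$. The team cost is $F=\frac1N\sum_if_i$.

\begin{assumption}\label{as1}
There are $\ell,\mu>0$ such that $F(\cdot,t)$ is $\mu$-strongly convex for all $t$, and for all $i$,
\[
\norm{\nabla f_i(x,t)-\nabla f_i(x',t')}\le\ell(\norm{x-x'}+|t-t'|).
\]
\end{assumption}

Let $x^*(t)$ minimize $F(\cdot,t)$, and put $J(x,t)=F(x,t)-F(x^*(t),t)$ and $A=\sqrt{2J/\mu}$. By strong convexity, $x^*$ is $(\ell/\mu)$-Lipschitz and
\begin{equation}\label{eq:sc}
\norm{x-x^*(t)}\le A(x,t),\qquad \mu A(x,t)\le\norm{\nabla F(x,t)}\le\ell A(x,t).
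\end{equation}

\begin{definition}\label{def:drift}
Let $\partial_t^+$ denote the upper right derivative in $t$. A number $\nu_0\ge0$ is a \emph{drift bound} on a time interval if, for a.e.\ $t$ in it,
\[
\partial_t^+J(x,t)\le\nu_0\norm{\nabla F(x,t)}\qquad\text{for all }x.
\]
The \emph{drift speed} $\nu^*$ is the infimum of the numbers that are drift bounds on some half-line.
\end{definition}

Thus a drift bound limits the speed at which the level sets of $J$ move inward.

\begin{lemma}\label{lem:A}
Under Assumption \ref{as1}, with $x^*=x^*(t)$,
\begin{equation}\label{eq:dJ}
\partial_t^+J(x^*+w,t)=\limsup_{t'\downarrow t}\int_0^1w^\top\frac{\nabla F(x^*+\zeta w,t')-\nabla F(x^*+\zeta w,t)}{t'-t}\,d\zeta .
\end{equation}
For a Lipschitz curve $y(t)$, the function $A=A(y(t),t)$ is Lipschitz. Where $A>0$ and $\nu_0$ is a drift bound,
\begin{equation}\label{eq:dA}
\dot A\le\frac{p^\top\dot y+\nu_0\norm p}{\mu A},\qquad p=\nabla F(y,t).
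\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $G=F(\cdot,t')-F(\cdot,t)$ is $\ell|t'-t|$-Lipschitz. Minimality of $x^*(t)$ and $x^*(t')$ gives
\[
G(x)-G(x^*(t))\le J(x,t')-J(x,t)\le G(x)-G(x^*(t')).
\]
The two bounds differ by $O(|t'-t|^2)$. This proves \eqref{eq:dJ} and shows that $J$ is locally Lipschitz. Since $\nabla F$ is continuous, $\frac d{dt}J(y,t)=p^\top\dot y+\partial_t^+J(y,t)$ a.e., which gives \eqref{eq:dA}. By \eqref{eq:sc} and \eqref{eq:dJ}, this derivative has modulus at most $\ell(1+\norm{\dot y})A$. Hence $\sqrt{A^2+\delta}$ is Lipschitz uniformly in $\delta>0$, and so is $A$.
\end{IEEEproof}

\begin{remark}\label{rem:drift}
If $\nabla F$ is $\omega$-Lipschitz in $t$, then $\omega/\mu$ is a drift bound by \eqref{eq:sc} and \eqref{eq:dJ}. In particular $\nu^*$ is finite. If $J(x,t)=J_0(x-x^*(t))$, then $\partial_t^+J=-\nabla F^\top\dot x^*$, so every bound on $\norm{\dot x^*}$ is a drift bound. This case includes all quadratic costs whose total Hessian is constant, and hence the form assumed in \cite{rrg}.
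\end{remark}

\section{Speed-Limited Optimization with Swarm Tracking for Single-Integrator Dynamics}\label{sec:single}
Let the agents obey
\begin{equation}\label{eq:single}
\dot x_i=u_i,\qquad\norm{u_i}\le\nu ,
\end{equation}
where $\nu>0$ is the speed limit. They know an integer $n\ge N$ and a shape tolerance $\theta\in(0,1)$. Put
\[
\epsilon=\frac{\theta}{n+1},\qquad T=\frac{2n^2\theta R}{\nu},\qquad z_{ij}=x_i-x_j-(1-\epsilon)r_{ij}.
\]
All $z_{ij}$ vanish when the swarm has its initial shape scaled by $1-\epsilon$. The offset of agent $i$ from the center is then $o_i=(1-\epsilon)(x_i(0)-\bar x(0))$, which the agent does not know in advance. We propose the algorithm
\begin{equation}\label{eq:alg}
u_i=-\nu\sgn(s_i),\qquad s_i=h_i+\sum_{j\in N_i}z_{ij}+\lambda_i,\qquad\dot\lambda_i=\nu\sum_{j\in N_i}\nabla V_{ij}(z_{ij}),
\end{equation}
where $\lambda_i$ is set to zero at $t=0$ and again at $t=T$, and
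\begin{equation}\label{eq:h}
h_i=\begin{cases}x_i-x_i(0),&t<T,\\ \gamma(t)\nabla f_i(x_i-\hat o_i,t),&t\ge T,\end{cases}
\qquad\hat o_i=\frac{1-\epsilon}{\epsilon}\big(x_i(0)-x_i(T)\big).
\end{equation}
The weight $\gamma(t)$ is either $(1+t)^{-1/2}$ or a positive constant. Each agent can run \eqref{eq:alg} in its own fixed orthonormal frame, and nothing is transmitted. The potential is defined as follows.

\begin{definition}\label{def:V}
For an edge $\{i,j\}$ of $\mathcal G(0)$ with $r_{ij}\ne0$, let $\delta_{ij}=\epsilon\min\{R,2\norm{r_{ij}}\}$, which exceeds $\epsilon\norm{r_{ij}}$, and let
\[
V_{ij}(z)=\norm z+\frac{(\norm z-\epsilon\norm{r_{ij}})_+^2}{\delta_{ij}-\norm z},\qquad\norm z<\delta_{ij},
\]
with the convention $\nabla V_{ij}(0)=0$. This function is convex, vanishes at $0$, and tends to infinity as $\norm z\to\delta_{ij}$.
\end{definition}

\begin{theorem}\label{thm:single}
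Let the initial positions be distinct, let $\mathcal G(0)$ be connected, and let Assumption \ref{as1} hold. Every solution of \eqref{eq:single}--\eqref{eq:h} extends to all $t\ge0$ and has the following properties.
\begin{enumerate}
\item For every $\nu>0$, all edges of $\mathcal G(0)$ are preserved and
\begin{equation}\label{eq:safe}
\norm{x_i(t)-x_j(t)-r_{ij}}\le\theta\norm{r_{ij}}\qquad\text{for all }i,j,t.
\end{equation}
In particular, no distance falls below $1-\theta$ times its initial value.
\item If $\gamma(t)=(1+t)^{-1/2}$ and $\nu>\nu^*$, there is a finite $T^*$ such that
\begin{equation}\label{eq:goal}
\bar x(t)=x^*(t),\qquad x_i(t)=x^*(t)+o_i\qquad\text{for all }i\text{ and }t\ge T^*.
\end{equation}
\item If $\nu_0<\nu$ is a drift bound on $[T,\infty)$ and $\eta>0$, then for every sufficiently small constant $\gamma$, \eqref{eq:goal} holds with
\begin{equation}\label{eq:time}
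T^*\le T+\frac{A(\bar x(0),T)}{\nu-\nu_0}+\eta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The subdifferential of a convex function is upper semicontinuous with compact convex values. Hence every Filippov solution satisfies
\begin{equation}\label{eq:incl}
-\frac{u_i}{\nu}\in\partial\norm{\cdot}(s_i),\qquad\dot\lambda_i=\nu\sum_{j\in N_i}q_{ij},\qquad q_{ij}=-q_{ji}\in\partial V_{ij}(z_{ij}),
\end{equation}
where $u_i=\dot x_i$. We use the dynamics only through \eqref{eq:incl}. It implies $\norm{u_i}\le\nu$, $u_i^\top s_i=-\nu\norm{s_i}$ and $\sum_i\lambda_i=0$, so that
\begin{equation}\label{eq:sum}
\sum_is_i=\sum_ih_i .
\end{equation}
Put $y_i=x_i-o_i$ and $e_i=y_i-\bar x$. Then $\sum_ie_i=0$ and $z_{ij}=e_i-e_j$. Define
\[
S=\sum_i\norm{s_i},\quad Z=\sum_{\mathcal E}\norm{z_{ij}},\quad P=\sum_{\mathcal E}V_{ij}(z_{ij}),\quad Q=\sum_{\mathcal E}\norm{u_i-u_j}^2,\quad W=S+P.
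\]
Since $\mathcal G(0)$ is connected, $\norm{e_i}\le Z\le P$.

By Lemma \ref{lem:chain}, $\dot S=-\frac1\nu\sum_iu_i^\top\dot s_i$ and $\dot P=\sum_{\mathcal E}q_{ij}^\top(u_i-u_j)=\frac1\nu\sum_iu_i^\top\dot\lambda_i$. The integrator terms therefore cancel in $\dot W$:
\begin{equation}\label{eq:W}
\dot W=-\frac1\nu\Big(Q+\sum_iu_i^\top\dot h_i\Big).
\end{equation}
Convexity gives $q_{ij}^\top z_{ij}\ge V_{ij}(z_{ij})$, and thus
\begin{equation}\label{eq:cross}
\sum_ie_i^\top\dot s_i\ge\nu P+\sum_ie_i^\top\dot h_i+\sum_{\mathcal E}z_{ij}^\top(u_i-u_j).
\end{equation}

\emph{Step 1: Safety.} Initially $z_{ij}=\epsilon r_{ij}$ lies in the domain of $V_{ij}$. On any bounded interval within $[0,T)$ or $[T,\infty)$, the $\dot h_i$ are bounded, so $W$ is bounded by \eqref{eq:W}. Each edge error then stays in a compact subset of the domain of its potential, and the $\dot\lambda_i$ are bounded. Hence the solution is global, and $\norm{z_{ij}}<\delta_{ij}$ on every edge at all times.

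For an edge this gives $\norm{x_i-x_j}<(1-\epsilon)R+\epsilon R=R$ and $\norm{x_i-x_j-r_{ij}}\le3\epsilon\norm{r_{ij}}$. Any other pair has $\norm{r_{ij}}\ge R$, and summing along a path gives $\norm{z_{ij}}\le(N-1)\epsilon R$. Thus $\norm{x_i-x_j-r_{ij}}\le N\epsilon\norm{r_{ij}}$. Since $\max\{3,N\}\epsilon\le\theta$, part 1 follows.

\emph{Step 2: Locating the center.} For $t<T$ we have $\dot h_i=u_i$, so $\nu\dot W=-(Q+\sum_i\norm{u_i}^2)$. If $S>0$, some agent has speed $\nu$, and $\dot W\le-\nu$. A.e.\ on the set where $S=0<W$, we have $\dot s_i=0$ and $Z>0$, so \eqref{eq:cross} yields
\[
\nu\le\sum_i\norm{u_i}+\sqrt Q\le\sqrt{N+1}\,\Big(Q+\sum_i\norm{u_i}^2\Big)^{1/2}.
\]
Therefore $\dot W\le-\nu/(N+1)$ a.e.\ where $W>0$. Moreover $S(0)\le2Z(0)$ and $P(0)=Z(0)$, so
\begin{equation}\label{eq:W0}
W(0)\le\tfrac32N(N-1)\epsilon R<\frac{\nu T}{N+1}.
\end{equation}
Hence $W$ vanishes on an interval ending at $T$. There all $z_{ij}$ are zero, and $\bar x=\bar x(0)$ by \eqref{eq:sum}. It follows that $x_i(T)=\bar x(0)+o_i$, and so $\hat o_i=o_i$.

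\emph{Step 3: A strict Lyapunov function.} For $t\ge T$ we now have $h_i=\gamma g_i$, where $g_i=\nabla f_i(y_i,t)$. Since $\norm{\dot g_i}\le\ell(1+\nu)$ and $|\dot\gamma|\le\gamma/(1+t)$, there is a constant $K$ with $\sum_i\norm{\dot h_i}\le K\gamma$. For constant $\gamma$ we take $K=N\ell(1+\nu)$.

Let $\bar u=\dot{\bar x}$ and $D=\sum_{\mathcal E}\norm{u_i-u_j}$. Then $\norm{\dot e_i}=\norm{u_i-\bar u}\le D$ and $D^2/N^2\le Q\le2\nu D$. By \eqref{eq:W},
\begin{equation}\label{eq:W2}
-2D-K\gamma\le\dot W\le K\gamma-\frac{D^2}{\nu N^2}.
\end{equation}
So $W$ is only known to decrease when the velocities disagree. To detect disagreement in position, define
\[
E=\frac1W\sum_ie_i^\top s_i ,
\]
with $E=0$ and $P/W=0$ when $W=0$. For $W>0$ we have $|E|\le SZ/W\le\min\{Z,W/4\}$. On compact time intervals the derivative of $\sum_ie_i^\top s_i$ is $O(W)$, so $\dot E$ is bounded where $W>0$. As $E$ is continuous and vanishes elsewhere, it is locally Lipschitz. By \eqref{eq:cross},
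\[
\frac d{dt}\sum_ie_i^\top s_i\ge\nu P-K\gamma Z-DZ-DS\ge\nu P-(K\gamma+D)W .
\]
Together with \eqref{eq:W2} and $|E|\le W/4$, this gives
\begin{equation}\label{eq:E}
\dot E\ge\nu P/W-2D-2K\gamma ,
\end{equation}
which also holds a.e.\ where $W=0$.

Let $\nu_0<\nu$ be a drift bound on a half-line. Choose $0<\kappa<(\nu-\nu_0)/3$ and put
\[
c=\nu-\nu_0-3\kappa,\qquad\alpha=\frac{K+1}{\kappa},\qquad\beta=\frac{2\alpha}{\nu}\Big(\kappa+c+\frac{2\nu\ell}{\mu}\Big).
\]
Restrict attention to a half-line $[T_1,\infty)$, $T_1\ge T$, on which $\nu_0$ is a drift bound and
\begin{equation}\label{eq:small}
\begin{gathered}
\gamma\beta\le2,\qquad\gamma\beta\nu^2N^2\le\kappa^2,\qquad2\gamma N\ell(1+2\nu/\kappa)\le1,\\
2\gamma\beta^2\nu N^2+2\gamma\beta K+\beta N^2R|\dot\gamma|/\gamma\le1 .
\end{gathered}
\end{equation}
In part 2 such a $T_1$ exists because $\gamma\to0$ and $\dot\gamma/\gamma\to0$. In part 3 we can take $T_1=T$ if $\gamma$ is small. With $A=A(\bar x,t)$ and $p=\nabla F(\bar x,t)$, define
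\[
U=W+\gamma(\alpha A-\beta E).
\]
Then $U\ge W/2+\gamma\alpha A$. We combine \eqref{eq:W2} and \eqref{eq:E} with $\dot\gamma\le0$, $|E|\le Z\le N^2R$, and
\[
2\beta D\le\frac{D^2}{2\gamma\nu N^2}+2\gamma\beta^2\nu N^2 .
\]
By the last condition in \eqref{eq:small} and $K+1=\alpha\kappa$, the result is
\begin{equation}\label{eq:U}
\frac{\dot U}{\gamma}\le\alpha\kappa+\alpha\dot A-\frac{D^2}{2\gamma\nu N^2}-\beta\nu\frac PW .
\end{equation}

\emph{Step 4: Tracking.} We claim that
\begin{equation}\label{eq:dec}
\dot U\le-\gamma\alpha c\qquad\text{a.e.\ where }U>0.
\end{equation}
By \eqref{eq:sc} and \eqref{eq:dA}, $\dot A\le2\nu\ell/\mu$ a.e. By the choice of $\beta$, \eqref{eq:dec} therefore holds whenever one of the last two terms of \eqref{eq:U} is at most $-\beta\nu/2$. If $D>\kappa$, this is so by \eqref{eq:small}.

Suppose then that $D\le\kappa$. Let $\bar g=\frac1N\sum_ig_i$. We have $\norm{\bar g-p}\le\ell Z$, and \eqref{eq:sum} gives
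\begin{equation}\label{eq:align}
\gamma N\,\bar u^\top\bar g=\sum_iu_i^\top s_i+\sum_i(\bar u-u_i)^\top s_i\le-(\nu-\kappa)S .
\end{equation}
There are two cases.

If $\kappa\norm p\le2\nu\ell Z$, then \eqref{eq:align}, $\kappa<\nu/2$ and \eqref{eq:small} give
\[
S\le2\gamma N\norm{\bar g}\le2\gamma N\ell(1+2\nu/\kappa)Z\le Z\le P .
\]
Here $Z>0$, since otherwise $p$, $A$, $W$ and $U$ would all vanish. Thus $P/W\ge1/2$, and \eqref{eq:dec} holds.

If $\kappa\norm p>2\nu\ell Z$, we use $S\ge\gamma N\norm{\bar g}$ in \eqref{eq:align} to get $\bar u^\top\bar g\le-(\nu-\kappa)\norm{\bar g}$. Hence
\[
\bar u^\top p\le-(\nu-\kappa)\norm p+2\nu\ell Z\le-(\nu-2\kappa)\norm p .
\]
Since $p\ne0$, \eqref{eq:sc} and \eqref{eq:dA} give $\dot A\le-(c+\kappa)$. Then \eqref{eq:dec} follows from \eqref{eq:U}, and the claim is proved.

Because $\int^\infty\gamma\,dt=\infty$, the function $U$ reaches zero in finite time and stays there. From then on $W=0$ and $A=0$, which gives \eqref{eq:goal} and proves part 2.

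In part 3 we have $z_{ij}(T)=0$ and $\lambda_i(T)=0$, so $E(T)=0$ and $W(T)=\gamma\sum_i\norm{\nabla f_i(\bar x(0),T)}$. By \eqref{eq:dec}, we may take
\[
T^*=T+\frac1c\Big(A(\bar x(0),T)+\frac1\alpha\sum_i\norm{\nabla f_i(\bar x(0),T)}\Big).
\]
As $\kappa\to0$, we have $c\to\nu-\nu_0$ and $\alpha\to\infty$. Choosing first $\kappa$ and then $\gamma$ small gives \eqref{eq:time}.
\end{IEEEproof}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $f_i=\frac\mu2\norm{x-\bar x(0)-(L+\nu_0t)\mathbf e}^2$, where $L>0$ and $\mathbf e$ is a unit vector. Here $\nu^*=\nu_0=\omega/\mu$. Every control with $\norm{u_i}\le\nu$, centralized or not, leaves $\norm{\bar x-x^*}\ge L-(\nu-\nu_0)t$. If $\nu\le\nu^*$, even asymptotic tracking is therefore impossible. If $\nu>\nu^*$, tracking takes time at least $L/(\nu-\nu_0)$, which is the limit of the bound \eqref{eq:time} as $\theta,\eta\to0$. So both the speed threshold and the settling time are optimal in the worst case, for every $N$ and every connected initial configuration.
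\end{remark}

\begin{remark}
For the gradients $\sigma x+g_i(t)$ of \cite{rrg}, Assumption \ref{as1} asks only that the $\dot g_i$ be bounded. The sufficient condition given there also bounds the $g_i$. The speed requirement in Theorem \ref{thm:single} concerns the team cost alone, so the local minimizers may move much faster than the agents and may drift apart without bound.
\end{remark}

\section{Speed-Limited Optimization with Swarm Tracking for Double-Integrator Dynamics}\label{sec:double}
Now let the agents obey
\begin{equation}\label{eq:double}
\dot x_i=v_i,\qquad\dot v_i=u_i,
\end{equation}
with speed limit $\nu_{\max}$. We need one more degree of smoothness.

\begin{assumption}\label{as2}
Each $\nabla f_i$ is differentiable in $(x,t)$, and its Jacobian $B_i(x,t)\in\R^{m\times(m+1)}$ is $M$-Lipschitz.
\end{assumption}

The idea is to apply \eqref{eq:alg} to the look-ahead point $x_i+\tau v_i$. This alone would leave an exponentially decaying error, which we remove by a small sampled correction. Fix $0<\nu<\nu_{\max}$ and $0<\tau\le1$, and keep $\epsilon$, $T$, $o_i$ and $V_{ij}$ as before. Let $t_0=T$ and $t_{k+1}=t_k+\Delta_k$, where $\Delta_k\ge1$ is so large that
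\begin{equation}\label{eq:ak}
a_k:=\frac{1}{\tau(e^{\Delta_k/(2\tau)}-1)^2}\quad\text{satisfies}\quad a_k(1+\Delta_k)(1+t_k)\le\frac{1-\nu/\nu_{\max}}{k+1}.
\end{equation}
For $t\in[t_k,t_{k+1})$ put $\phi(t)=a_k\min\{t-t_k,t_{k+1}-t\}$ and
\[
(\mathcal Pw)(t)=w(t)+\tau\dot w(t)+\phi(t)w(t_k),\qquad\xi_i=x_i+\tau v_i+\phi(t)\big(x_i(t_k)-\xi_i(T)\big).
\]
For $t\le T$ the terms containing $\phi$ are omitted. We propose the algorithm
\begin{equation}\label{eq:alg2}
\tau u_i=-v_i-\nu\sgn(s_i)-\dot\phi(t)\big(x_i(t_k)-\xi_i(T)\big).
\end{equation}
Here $s_i$ and $\lambda_i$ are as in \eqref{eq:alg}, with $z_{ij}=\xi_i-\xi_j-(1-\epsilon)r_{ij}$ and
\[
h_i=\begin{cases}\xi_i-x_i(0),&t<T,\\(1+t)^{-1/2}\,\mathcal Pg_i,&t\ge T,\end{cases}\qquad g_i=\nabla f_i(x_i-\hat o_i,t),\qquad\hat o_i=\frac{1-\epsilon}\epsilon\big(x_i(0)-\xi_i(T)\big).
\]
The quantity $z_{ij}$ is computed from relative positions and velocities, present or stored. As in \cite{rrg}, each agent uses the rate of change of its own gradient.

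\begin{theorem}\label{thm:double}
Let the initial positions be distinct, let $\mathcal G(0)$ be connected, and let Assumptions \ref{as1} and \ref{as2} hold. Suppose that $\nu^*<\nu<\nu_{\max}$ and $\norm{v_i(0)}\le\nu_{\max}$ for all $i$. For every sufficiently small $\tau$, every solution of \eqref{eq:double} and \eqref{eq:alg2} extends to all $t\ge0$, preserves the edges of $\mathcal G(0)$, and satisfies \eqref{eq:safe} and
\[
\norm{v_i}\le\nu_{\max},\qquad\norm{u_i}\le2\nu_{\max}/\tau .
\]
Moreover, after a finite time, \eqref{eq:goal} holds and $v_i=\dot x^*$ for all $i$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:alg2}, $\norm{\tau\dot v_i+v_i}\le\nu$ on $[0,T]$, so the speed bound holds there. If it holds up to $t_k$, then $\norm{x_i(t_k)-\xi_i(T)}\le\nu_{\max}(1+t_k)$. By \eqref{eq:ak}, $\norm{\tau\dot v_i+v_i}\le\nu_{\max}$ on $[t_k,t_{k+1}]$. Induction gives the bounds on $v_i$ and $u_i$ for as long as the solution exists. In particular, the $\dot h_i$ are bounded on bounded intervals.

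The point $\xi_i$ is continuous, and \eqref{eq:alg2} says that $\dot\xi_i=-\nu\sgn(s_i)$. Thus \eqref{eq:incl} holds with $\dot\xi_i$ in place of $u_i$. As $\tau\to0$, $\xi_i(0)\to x_i(0)$. For small $\tau$, the initial edge errors therefore lie in the domains of the potentials, and $W(0)<\nu T/(N+1)$ by \eqref{eq:W0}. Steps 1 and 2 now apply to the points $\xi_i$. They show that the solution is global, that $\norm{z_{ij}}<\delta_{ij}$ on every edge, and that $\xi_i(T)=\bar x(0)+o_i$ and $\hat o_i=o_i$.

Put $y_i=x_i-o_i$. Then $z_{ij}=\mathcal P(y_i-y_j)$. For any continuously differentiable $w$ and $t\in[t_k,t_{k+1}]$, variation of constants gives
\begin{equation}\label{eq:voc}
w(t)=e^{(t_k-t)/\tau}\Big[1-\frac1\tau\int_{t_k}^te^{(\zeta-t_k)/\tau}\phi(\zeta)\,d\zeta\Big]w(t_k)+\frac1\tau\int_{t_k}^te^{(\zeta-t)/\tau}(\mathcal Pw)(\zeta)\,d\zeta .
\end{equation}
Since $\int_0^\Delta e^{\zeta/\tau}\min\{\zeta,\Delta-\zeta\}\,d\zeta=\tau^2(e^{\Delta/(2\tau)}-1)^2$, the bracket decreases from $1$ at $t_k$ to $0$ at $t_{k+1}$. On $[0,T]$ the same formula holds with initial time $0$ and bracket $1$. So $w(t)$ is a combination of its value at the start of the interval and of values of $\mathcal Pw$, with nonnegative weights of total at most one. On an edge, $\norm{y_i(0)-y_j(0)}=\epsilon\norm{r_{ij}}<\delta_{ij}$. Hence $\norm{y_i-y_j}<\delta_{ij}$ at all times, and safety follows as in Step 1.

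It remains to prove tracking. Fix a solution, let $\tilde y_i=\xi_i-o_i$, and define for $t\ge T$
\[
\rho_i(t)=\mathcal Pg_i-\nabla f_i(\tilde y_i,t),\qquad\tilde f_i(x,t)=f_i(x,t)+\rho_i(t)^\top x .
\]
Then $h_i=(1+t)^{-1/2}\nabla\tilde f_i(\tilde y_i,t)$, so the points $\xi_i$ run the single-integrator algorithm for the costs $\tilde f_i$. We show that these costs have drift speed below $\nu$. In what follows, $o(1)$ denotes a bounded term that tends to zero as $t\to\infty$, and the constants in $O(\tau)$ depend only on $\ell$, $\mu$, $M$ and $\nu_{\max}$.

Both $x_i(t_k)$ and $g_i(t_k)$ grow at most linearly in $t_k$. By \eqref{eq:ak}, all terms containing $\phi$ or $\dot\phi$ are thus $o(1)$. Hence $\tilde y_i=y_i+\tau v_i+o(1)$, $\dot{\tilde y}_i=v_i+\tau u_i+o(1)$ and $\rho_i=O(\tau)+o(1)$. Differentiating $\dot g_i=B_i(y_i,t)\binom{v_i}1$, we also obtain
\[
\dot\rho_i=\big[B_i(y_i,t)-B_i(\tilde y_i,t)\big]\binom{\dot{\tilde y}_i}{1}+\tau\Big[\frac d{dt}B_i(y_i,t)\Big]\binom{v_i}1+o(1)=O(\tau)+o(1).
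\]
So the $\tilde f_i$ satisfy Assumption \ref{as1} on $[T,\infty)$, and $\rho_i,\dot\rho_i=O(\tau)$ for large $t$.

Let $\tilde F$, $\tilde J$ and $\tilde x^*$ correspond to these costs. For large $t$, strong convexity gives $\tilde x^*-x^*=O(\tau)$. By \eqref{eq:dJ} and Assumption \ref{as2}, for all $w$,
\begin{align*}
\partial_t^+\tilde J(\tilde x^*+w,t)&\le\partial_t^+J(x^*+w,t)+O(\tau)\norm w,\\
\norm{\nabla F(x^*+w,t)}&\le\norm{\nabla\tilde F(\tilde x^*+w,t)}+O(\tau)\norm w .
\end{align*}
For the second line, write each gradient as the integral of the Hessian along the segment from the corresponding minimizer. Fix $\nu_0\in(\nu^*,\nu)$ independently of $\tau$. Since $\mu\norm w\le\norm{\nabla\tilde F(\tilde x^*+w,t)}$, the drift speed of $\tilde F$ is at most $\nu_0+O(\tau)$. This is less than $\nu$ for small $\tau$.

By Steps 3 and 4, $W=0$ from some $t_k$ on. Then $\mathcal P(y_i-y_j)=0$, and $\mathcal P\sum_ig_i=0$ by \eqref{eq:sum}. Formula \eqref{eq:voc} shows that $y_i-y_j$ and $\sum_ig_i$ vanish for $t\ge t_{k+1}$. For such $t$ we have $y_i=\bar x$ and $\nabla F(\bar x,t)=0$. This is \eqref{eq:goal}, and differentiating it gives $v_i=\dot x^*$.
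\end{IEEEproof}

\begin{remark}
Every speed limit $\nu_{\max}>\nu^*$ is covered, so the threshold is again sharp by Remark \ref{rem:sharp}. The acceleration bound is not claimed to be optimal, and the admissible $\tau$ depends on the constants of the costs and on the initial state. The double-integrator theorem of \cite{rrg} bounds only differences between the agents' signals. It thereby admits minimizers of unbounded speed, which no speed-limited swarm can follow exactly.
\end{remark}

\section{Examples and Discussion}\label{sec:ex}
Our first example shows that the single-integrator law of \cite{rrg} needs modification even on its own class of costs. In the notation of that paper, it reads $u_i=-\alpha\Gamma_i-\beta\sgn(\Gamma_i)+\phi_i$, where $\Gamma_i=\sum_j\partial V_{ij}/\partial x_i$. The proof requires the signum terms to sum to zero, which they need not do. Place three agents on a line, $m=1$, at their desired spacing $0.6R$, with potentials that are quadratic near their minima. Take $f_i=\frac12(x-x_i(0)-1)^2$, $\tau=1$ and $\beta=3$, so that $\phi_i=1<\beta$. The sign patterns $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$ occur on open sets arbitrarily close to this configuration, and their average is $\frac13(1,1,1)$. Staying at rest is therefore a Filippov solution, although $x^*=\bar x+1$.

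Unlike that law, algorithm \eqref{eq:alg} evaluates $\nabla f_i$ away from $x_i$ and has memory. For quadratic costs, the required gradient can be computed from the gradient and Hessian at $x_i$. For general costs, no information collected at $x_i$ is enough.

\begin{proposition}
Consider a deterministic algorithm, possibly with communication, whose trajectories do not change when each $f_i$ is modified outside a neighborhood of the curve $\{(x_i(t),t):t\ge0\}$. Suppose that it keeps the speeds bounded and the agents at least $d>0$ apart. Then $\bar x-x^*\not\to0$ for some costs that satisfy Assumption \ref{as1} and have arbitrarily small drift speed.
\end{proposition}
\begin{IEEEproof}
Let $x_i(t)$ be the trajectories for $f_i=\norm x^2$. We may assume $\bar x\to0$. Let $\psi$ be smooth and supported in $\norm x\le d/8$, with $\norm{\nabla\psi(0)}=1$. Let $\chi:\R^m\to[0,1]$ be Lipschitz, zero for $\norm x\le d/4$ and one for $\norm x\ge d/3$. Put $\tilde f_i(x,t)=\norm x^2+\eta\chi(x_i(t))\psi(x)$. For small $\eta>0$, these costs satisfy Assumption \ref{as1}, and their drift speed is $O(\eta)$ by Remark \ref{rem:drift}. Near each point $(x_i(t),t)$ one factor of the added term vanishes, so the trajectories are unchanged. At most one agent lies within $d/3$ of the origin, so $\norm{\nabla\tilde F(0,t)}\ge\eta/2$. The new minimizer thus stays a fixed distance away from the origin.
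\end{IEEEproof}

The next result concerns memory. Take the static costs $f_i=\frac{\sigma_i}2\norm x^2+b_i^\top x$ with $\sigma_i>0$. Call a law \emph{memoryless} if $u_i$ is a function of $\sigma_i$, $b_i$, $x_i$ and the relative positions of the current neighbors of $i$. An \emph{equilibrium} is a configuration at which all $u_i$ vanish. Rest points that exist only in the Filippov sense are not covered. The proof uses an exchange argument from the theory of message spaces \cite{mount}.

\begin{proposition}
Suppose that every equilibrium of a memoryless law in a set $\Omega\subset\R^{Nm}$ has its center at the minimizer. Suppose also that an equilibrium $X(\sigma,b)\in\Omega$ can be chosen continuously on an open set of parameters. Then each $X(\sigma,b)$ has diameter at most $R$. If its agents are at least $d$ apart, then $N\le(1+2R/d)^m$.
\end{proposition}
\begin{IEEEproof}
Let $X\in\Omega$ be an equilibrium for $(\sigma,b)$, and suppose that $u_i$ also vanishes at $X$ for $(\sigma_i',b_i')$. Replacing the cost of agent $i$ leaves $X$ an equilibrium. Subtracting the two optimality conditions gives
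\begin{equation}\label{eq:swap}
(\sigma_i-\sigma_i')\bar x+b_i-b_i'=0 .
\end{equation}
Hence the continuous map $(\sigma,b)\mapsto(\sigma,X(\sigma,b))$ is injective. By invariance of domain, its image is open in $\R^{N+Nm}$.

Suppose that $\norm{x_i-x_j}>R$ in $X=X(\sigma,b)$. By openness, $X$ is also an equilibrium for some $(\sigma',b')$ with $\sigma_i'\ne\sigma_i$. Likewise, moving $x_j$ slightly gives an equilibrium $X''\in\Omega$ for some $(\sigma,b'')$. Agent $i$ cannot distinguish $X''$ from $X$, so $u_i$ vanishes at $X''$ for both $(\sigma_i,b_i)$ and $(\sigma_i',b_i')$. Applying \eqref{eq:swap} at $X''$ shows first that $b_i''=b_i$, and then that the center of $X''$ is $(b_i'-b_i)/(\sigma_i-\sigma_i')$. By \eqref{eq:swap} this is also the center of $X$, although exactly one agent has moved. This contradiction proves the bound on the diameter. The bound on $N$ follows by comparing volumes.
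\end{IEEEproof}

The positive results assume exact measurements, a common clock and a known bound on $N$. The inputs are discontinuous, and the swarm keeps essentially its initial shape instead of moving toward preassigned distances. Measurement noise is not treated.

\section{Conclusions}
In this paper, swarm tracking of a time-varying optimum was extended from gradients of the form $\sigma x+g_i(t)$ to all Lipschitz gradients with a strongly convex team cost. For single-integrator and double-integrator agents, the center was shown to reach the optimal trajectory in finite time without communication, while every initial link is kept and every relative position stays within a prescribed tolerance. In the worst case, the swarm needs no more speed than a single agent that knows the whole cost. Finding the corresponding sharp bound on acceleration remains open.

\end{document}
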